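\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,natbib,algorithm,algpseudocode,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\Prob}{\mathbb P}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\Fit}{\mathsf{Fit}}
\newcommand{\hX}{\widehat X}
\newcommand{\gA}{\mathcal A}
\newcommand{\gE}{\mathcal E}
\newcommand{\gN}{\mathcal N}
\newcommand{\gW}{\mathcal W}
\DeclareMathOperator{\logit}{logit}
\DeclareMathOperator{\Var}{Var}

\title{Beyond Linear Predictors:\\ Bayes-Optimal Prediction with Paid Noisy Features}
\author{Claude}
\date{Autonomous unpublished manuscript}

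\begin{document}
\maketitle

\begin{abstract}
We study online binary prediction in which the learner pays for the precision of its features. Existing regret bounds compare the learner with the best linear predictor, which can be worse than the Bayes predictor by a constant in every round. We determine, up to logarithmic factors, the minimax regret against the best payment and the best \emph{measurable} predictor, in every fixed dimension $d$. The feature distribution is an arbitrary unknown sub-Gaussian law, and the response is logistic or follows a more general unknown analytic model. The noise obeys ordered additive degradation and is smooth at a single unknown scale, which may be arbitrarily small. The minimax regret is $T^{\max\{1/2,\,1-2/(d+1)\}}$ when the noise profile is known and $T^{\max\{2/3,\,1-2/(d+1)\}}$ when it is unknown. For Gaussian noise, $d+1$ is replaced by $d$. The gap is caused by zeros of the characteristic function of the noise, and it occurs for noise that matches any prescribed number of Gaussian moments. If the smoothness condition is dropped, the minimax regret is linear.
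\end{abstract}

\section{Introduction}

The value of a measurement depends on how well it is used. A laboratory choosing between a cheap assay and an expensive one should compare the best diagnoses that each makes possible. If it considers only linear scores, it may pay for precision that a better reading of the cheap assay would have supplied.

\citet{merlis2026online} formalized this trade-off for linear regression, following the paid-experts model of \citet{vanderhoeven2023trading}. \citet{kim2026beyond} treated binary responses. They showed that covariance does not determine the effect of noise on logistic loss, and they introduced an ordering in which cheaper measurements carry additional independent noise. Under this ordering they obtained optimal regret $\widetilde O(\sqrt T)$ for a known noise profile and $\widetilde O(T^{2/3})$ for an unknown one.

Both regression papers measure regret against linear predictors, and both point out that this is a restriction. \citet{kim2026beyond} observe that the response is no longer logistic once the feature is noisy. \citet[Remark~1]{merlis2026online} set the optimal nonlinear predictor aside because it depends on the entire feature and noise distributions. The difficulty is greatest when measurements are accurate. At noise level $\sigma$, the Bayes predictor responds to the structure of the feature distribution in each of about $\sigma^{-d}$ cells, and a learner who can buy precision must deal with many values of $\sigma$. We therefore ask:
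\begin{center}
\textit{What does it cost to learn the best trade-off between payment and prediction\\ when no restriction is placed on the predictor?}
\end{center}

\begin{table}[h]
\centering
\begin{tabular}{llcc}
\toprule
Benchmark & Noise & Known profile & Unknown profile\\
\midrule
Linear \citep{kim2026beyond} & sub-Gaussian & $1/2$ & $2/3$\\[2pt]
Bayes & smooth, Gaussian & $\max\{\frac12,1-\frac2d\}$ & $\max\{\frac23,1-\frac2d\}$\\[2pt]
Bayes & smooth & $\max\{\frac12,1-\frac2{d+1}\}$ & $\max\{\frac23,1-\frac2{d+1}\}$\\[2pt]
Bayes & sub-Gaussian & $1$ & $1$\\
\bottomrule
\end{tabular}
\caption{Exponent of $T$ in the minimax regret. ``Smooth'' refers to Assumption~\ref{ass:scale}. The last three rows are proved here.}
\label{tab:rates}
\end{table}

\paragraph{Contributions.} Table~\ref{tab:rates} gives the answer.
\begin{itemize}
\item \textbf{Learning the Bayes predictor under unknown noise (Theorem~\ref{thm:fit}).}
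Fitting each cell separately would take $\sigma^{-d}$ parameters. We show that the effective number is $\widetilde O(\sigma^{1-d})$ for every smooth noise law, and $\widetilde O(\sigma^{2-d})$ for Gaussian noise. One procedure attains both without knowing the noise level, the noise law or the response function.

\item \textbf{Optimal regret with a known profile (Theorems~\ref{thm:known-upper} and~\ref{thm:known-lower}).}
The rate $\sqrt T$ survives against the Bayes predictor exactly when $d\le3$, or $d\le4$ for Gaussian noise. In dimension four, Gaussian noise gives $T^{1/2}$, while noise sharing any given number of its moments can force $T^{3/5}$. Thus information beyond moments affects the regret exponent itself.

\item \textbf{Optimal regret with an unknown profile (Theorems~\ref{thm:unknown-upper} and~\ref{thm:unknown-lower}).}
The rate $T^{2/3}$ survives exactly when $d\le5$, or $d\le6$ for Gaussian noise. From these dimensions onward, knowing the profile no longer improves the exponent. The algorithm uses price differences between surviving payments as a substitute for their unknown noise levels.
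\end{itemize}
All lower bounds hold in the logistic model with a known parameter.

\paragraph{Notation.}
We write $\|\cdot\|$ for the Euclidean norm, $\mu(z)=(1+e^{-z})^{-1}$, $\logit=\mu^{-1}$, and $\kl(a,b)$ for the relative entropy between Bernoulli laws. A vector $Z$ is $R$-sub-Gaussian if $\E e^{u^\top Z}\le e^{R^2\|u\|^2/2}$ for all $u$. The dimension $d$ and the parameters $S,B,R,\kappa,\lambda$ below are fixed and known. Constants $C$ depend only on them, and $\widetilde O$ hides a factor $(\log T)^C$.

\section{Problem Setting}

In round $t$, a hidden feature $X_t\in\R^d$ is drawn i.i.d.\ from an unknown law $D_X$, and $Y_t\mid X_t\sim\mathrm{Bernoulli}(f(X_t))$ for an unknown $f$. Using the past only, the learner chooses a payment $c_t\in[0,1]$ and a measurable predictor $g_t:\R^d\to(0,1)$. It receives $\hX_t=X_t+N_t(c_t)$, predicts $g_t(\hX_t)$, and sees $Y_t$. Given the payment $c$, the noise has law $D_N(c)$ and is independent of $(X_t,Y_t)$ and of the past.

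Let $\ell(y,b)=-y\log b-(1-y)\log(1-b)$ and $\hX(c)=X+N(c)$. For a payment weight $\lambda>0$, the population loss is
\[
L(c,g)=\E\,\ell\big(Y,g(\hX(c))\big)+\lambda c .
\]
It is minimized by the \emph{Bayes predictor} $\eta_c(w)=\Prob(Y=1\mid\hX(c)=w)$. Write $H(c)=\E\,\ell(Y,\eta_c(\hX(c)))$ for the Bayes loss and $H_X=\E\,\ell(Y,f(X))$ for its noiseless counterpart. We define
\[
L^\star(c)=H(c)+\lambda c,\qquad L^\star=\inf_{c\in[0,1]}L^\star(c),\qquad
\Reg_T=\E\sum_{t=1}^T\big\{L(c_t,g_t)-L^\star\big\}.
\]
We will repeatedly use the standard relations
\begin{gather}
L(c,g)-\lambda c=H(c)+\E\,\kl\big(\eta_c(\hX(c)),g(\hX(c))\big)=H_X+\E\,\kl\big(f(X),g(\hX(c))\big),\label{eq:decomp}\\
2(a-b)^2\le\kl(a,b)\le\tfrac18(\logit a-\logit b)^2.\label{eq:kl}
\end{gather}

\begin{assumption}[Feature and response]\label{ass:model}
We have $\|\E X\|\le B$, and $X-\E X$ is $R$-sub-Gaussian. The function $f:\R^d\to(0,1)$ is smooth, with $|\partial_j^kf(x)|\le S^kk!$ and $\|\nabla\logit f(x)\|\le S(1+\|x\|)$ for all $x$, $j$ and $k$.
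\end{assumption}
The logistic model $f(x)=\mu(x^\top\theta^\star)$ with $\|\theta^\star\|\le S$ satisfies this by Cauchy's estimate, since $|\mu|\le1$ on the strip $|\mathrm{Im}\,z|\le\pi/2$. The probit model satisfies it for a suitable $S$. The feature need not have a density.

\begin{assumption}[Ordered additive degradation; \citealp{kim2026beyond}]\label{ass:degr}
Whenever $c_1\le c_2$, the law of $N(c_1)$ is that of $N(c_2)+\xi_{c_1,c_2}$ for some independent centered increment $\xi_{c_1,c_2}$.
\end{assumption}
As in that paper, the profile is \emph{known} if the learner can sample the increments, and \emph{unknown} otherwise. Even a known profile leaves the law of $N(1)$ unspecified.

\subsection{Beyond Linear Predictors: The Scale of the Noise}

The two benchmarks differ already in the simplest examples (see Appendix~\ref{app:basic}).
\begin{proposition}[Insufficiency of linear predictors]\label{prop:linear}
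Let $d=1$, let $X$ be uniform on $\{\pm1\}$, and let $f=\mu$ and $N(c)\sim\gN(0,1-c)$. Every learner restricted to predictors $w\mapsto\mu(\nu w)$ with $|\nu|\le S$ has $\Reg_T=\Omega(T)$.
\end{proposition}
The Bayes benchmark, however, cannot be reached without a further condition (see Appendix~\ref{app:support}).
\begin{proposition}[Linear regret for singular noise]\label{prop:impossible}
Suppose that, at every payment, the noise is $\pm e_1/4$ with a fair sign, or that $d\ge2$ and the noise is $\gN(0,e_1e_1^\top)$. Let $f(x)=\mu(x_1)$. Every learner has $\Reg_T=\Omega(T)$ for some $D_X$ on $[0,1]^d$, even if it knows $f$ and the noise.
\end{proposition}
In both examples the noise is large enough to affect prediction, yet it preserves arbitrarily fine details of the feature. We exclude this by asking that the noise blur the feature on a scale comparable to its size.
\begin{assumption}[Smoothness at a single scale]\label{ass:scale}
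There is $\kappa\ge3$ such that, for every $c$, we have $N(c)=\sigma(c)Z_c$ with $\sigma(c)\in[0,1]$, where $Z_c$ is $\kappa$-sub-Gaussian and
$|\E e^{iu^\top Z_c}|\le\kappa\exp(-\|u\|^{1/\kappa})$ for all $u\in\R^d$.
\end{assumption}
Neither $\sigma(c)$ nor the law of $Z_c$ is given to the learner, and $\sigma(c)=0$ is allowed. Examples of $Z_c$ include Gaussian vectors with covariance between $I$ and $\kappa^2I$, and any sub-Gaussian vector plus an independent standard Gaussian. The characteristic function is allowed to vanish. Throughout, we put
\[
p=\begin{cases}d&\text{if the noise is Gaussian},\\ d+1&\text{in general},\end{cases}
\qquad\alpha=\max\{p/2-2,\,0\}.
\]

\begin{proposition}[Range of the Bayes loss]\label{prop:range}
Under Assumptions~\ref{ass:model}--\ref{ass:scale}, $H$ is nonincreasing, and for a constant $C_0$,
\[
0\le H(c)-H_X\le\E\,\kl\big(f(X),f(\hX(c))\big)\le C_0\,\sigma(c)^2 .
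\]
\end{proposition}

\section{Bayes-Optimal Prediction with Known Noise Profile}

We first solve the statistical problem at one payment. We then combine the solution with the simulation and elimination scheme of \citet{kim2026beyond}.

\subsection{Learning the Bayes predictor at a fixed payment}\label{sec:fixed}

Fix $c$ and drop it from the notation. Write $W=X+\sigma Z$, and let $\gE(g)=\E\,\kl(\eta(W),g(W))$ be the excess loss of a predictor $g$.

\begin{theorem}[Excess loss at a fixed payment]\label{thm:fit}
Let Assumptions~\ref{ass:model} and~\ref{ass:scale} hold, let $T$ be sufficiently large, and let $1\le n\le T$. There is a procedure $\Fit$, depending only on $T,d,\kappa$, that maps $n$ i.i.d.\ copies of $(W,Y)$ to a predictor $\widehat g:\R^d\to[1/T,1-1/T]$ and a number $\widehat H$. With probability at least $1-T^{-3}$,
\[
\max\big\{\gE(\widehat g),\,|\widehat H-H|\big\}\le(\log T)^{C_1}\left(\frac1{\sqrt n}+\min\Big\{\sigma^2,\ \frac{\sigma^{2-p/2}}{\sqrt n}\Big\}\right),
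\]
where $C_1$ is a constant and the minimum is zero if $\sigma=0$.
\end{theorem}
\begin{proof}[Proof sketch]
Approximate $f$ by a trigonometric polynomial $F=\sum_\omega a_\omega e^{i\omega^\top x}$ with polylogarithmically many low frequencies. Let $q$ be the density of $W$, and let $Q$ and $\chi$ be the characteristic functions of $W$ and $N$. Up to a negligible error, the residual $r=(\eta-F)q$ has Fourier transform
\begin{equation}\label{eq:key}
\sum_\omega a_\omega\left(\frac{\chi(u)}{\chi(u+\omega)}-1\right)Q(u+\omega).
\end{equation}
At each frequency $u$ we therefore have two estimators. One averages the labels directly and has variance at most $1/n$. The other inserts the empirical version of $Q$ into \eqref{eq:key}, and has much smaller variance when the ratios are close to one. We use the second wherever the ratios are bounded.

The relevant frequencies fill a ball of radius $\widetilde O(1/\sigma)$, on which $\chi$ is very nearly a polynomial of polylogarithmic degree. Along a line in direction $\omega$, the ratio is far from one only near the few roots of this polynomial. Each line thus contributes $\widetilde O(1/n)$ to the integrated variance, whatever its length, and the total is $\widetilde O(\sigma^{1-d}/n)$. For Gaussian noise all ratios are $1+\widetilde O(\sigma)$, which gives $\widetilde O(\sigma^{2-d}/n)$.

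Since $\eta$ is within $\widetilde O(\sigma)$ of $F$, the excess loss is $\widetilde O(\sigma)$ times the error in $r$. Finally, both polynomials have polylogarithmic description length, so they can be selected on held-out data. Appendix~\ref{app:fit} contains the full proof.
\end{proof}

\begin{corollary}[Sample size]\label{cor:size}
There is a constant $C_2$ such that the bound in Theorem~\ref{thm:fit} is at most $\epsilon\in(0,1]$ whenever $n\ge(\log T)^{C_2}\epsilon^{-2}\max\{\epsilon,\sigma^2\}^{-\alpha}$.
\end{corollary}
\begin{proof}
Let $A_1=(\log T)^{C_1}$ and choose $C_2$ with $(\log T)^{C_2}\ge(2A_1)^{2+\alpha}$. Then $A_1/\sqrt n\le\epsilon/2$. If $A_1\sigma^2\le\epsilon/2$, we are done. Otherwise $\sigma^2\ge\max\{\epsilon,\sigma^2\}/(2A_1)$, so $A_1\sigma^{2-p/2}/\sqrt n\le A_1\sigma^{-\alpha}/\sqrt n\le\epsilon/2$.
\end{proof}

\subsection{Phased Elimination with Simulated Observations}

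Algorithm~\ref{alg:known} halves a target accuracy $\epsilon$ in each phase. It buys the most expensive active measurement, degrades it to every other active payment, and applies $\Fit$ to each resulting sample. Let $A=(\log T)^{C_2+1}$. The algorithm stops as soon as $T$ rounds have been played.

\begin{algorithm}[h]
\caption{Phased Elimination with Simulated Observations}\label{alg:known}
\begin{algorithmic}[1]
\Require Horizon $T$, exponent $\alpha$, grid size $K$ (a power of two).
\State $\gA\gets\{0,1/K,\dots,1\}$, and $g_c\gets1/2$ for all $c\in\gA$.
\For{$\epsilon=1,1/2,\dots,1/K$}
\State $c_{\max}\gets\max\gA$.
\State Play $(c_{\max},g_{c_{\max}})$ for $\lceil A\epsilon^{-2-\alpha}\rceil$ rounds.\label{line:play}
\State For each $c\in\gA$, form $\mathcal D_c$ by adding independent copies of $\xi_{c,c_{\max}}$ to the features of these rounds.\label{line:sim}
\State For each $c\in\gA$, set $(g_c,\widehat H_c)\gets\Fit(\mathcal D_c)$ and $\widehat L_c\gets\widehat H_c+\lambda c$.
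\State $\gA\gets\{c\in\gA:\widehat L_c\le\min_{c'\in\gA}\widehat L_{c'}+2\epsilon\}$.
\EndFor
\State Play $(c,g_c)$ for any $c\in\gA$ in the remaining rounds.
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Regret bound of Algorithm~\ref{alg:known}]\label{thm:known-upper}
Let Assumptions~\ref{ass:model}--\ref{ass:scale} hold with a known profile, and let $K$ be the largest power of two not exceeding $T^{1/(2+\alpha)}$. Then
\[
\Reg_T=\widetilde O\big(T^{\max\{1/2,\ 1-2/p\}}\big).
\]
\end{theorem}
\begin{proof}[Proof sketch]
Corollary~\ref{cor:size} makes each phase accurate at every noise level. The phases together cost $\widetilde O(K^{1+\alpha})$, while discretization and the final rounds cost $O(T/K)$. See Appendix~\ref{app:known}.
\end{proof}

The next theorem matches this bound in every dimension, for both values of $p$ (see Appendix~\ref{app:lower}).

\begin{theorem}[Minimax lower bounds in known-profile setting]\label{thm:known-lower}
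Fix $d$. There are $S,B,R,\kappa$ and $\lambda_0>0$ such that, for every fixed $\lambda\in(0,\lambda_0]$ and all sufficiently large $T$, every possibly randomized learner has
\begin{enumerate}
\item[(a)] $\Reg_T=\Omega(\sqrt T)$ on some instance with Gaussian noise;
\item[(b)] $\Reg_T=\Omega(T^{1-2/d})$ on some instance with $N(c)\sim\gN(0,(1-c)I)$;
\item[(c)] $\Reg_T=\Omega(T^{1-2/(d+1)})$ on some instance, if $d\ge2$.
\end{enumerate}
These instances satisfy Assumptions~\ref{ass:model}--\ref{ass:scale} with $f(x)=\mu(x_1)$, and the learner may know $f$ and all noise laws.

In (c) one can take $N(c)=\sigma Z$ with $\sigma\asymp T^{-1/(d+1)}$. Here $Z$ is any vector as in Assumption~\ref{ass:scale} whose first coordinate is independent of the others and has a characteristic function with a simple real zero. The constants then also depend on $Z$.
\end{theorem}

\begin{remark}[Moments do not determine the exponent]\label{rem:moments}
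Let $\phi$ be the standard normal density and $\mathrm{He}_j$ the Hermite polynomials. For any $k\ge1$ and small $a>0$, the function $\phi\cdot(1+a\,\mathrm{He}_{4k+2})$ is a density with the same first $4k+1$ moments as $\phi$. Its characteristic function $e^{-u^2/2}(1-au^{4k+2})$ has a simple zero. Taking the other coordinates Gaussian gives an admissible $Z$ in (c). For $d\ge4$ the resulting exponent is strictly larger than the Gaussian one. Gaussian noise plus an independent uniform rounding error is another example.
\end{remark}

\begin{remark}[Prediction without payments]
Take $T=n$ in Theorem~\ref{thm:fit} and use the per-round bound in the proof of (c). This shows that, for $d\ge3$, the minimax excess loss of predicting from $n$ noisy samples under Assumptions~\ref{ass:model} and~\ref{ass:scale} is $n^{-2/(d+1)}$ up to logarithmic factors, whether or not the noise law is known.
\end{remark}

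\section{Extension to Unknown Noise Profile}

Without simulation, each payment needs its own sample. Giving every grid point the worst-case sample size of Corollary~\ref{cor:size} would cost $K^{2+\alpha}$, which is too much when $\alpha>0$. Noisier measurements need fewer samples, but their noise levels are unknown.

\subsection{Phased Elimination with Price-Based Allocation}

The prices supply the missing information. If two payments are both nearly optimal, the cheaper one must lose in prediction what it saves in cost. By Proposition~\ref{prop:range}, this is possible only if it is sufficiently noisy. Algorithm~\ref{alg:unknown} therefore takes fewer samples at payments far below the largest active one.

\begin{algorithm}[h]
\caption{Phased Elimination with Price-Based Allocation}\label{alg:unknown}
Run Algorithm~\ref{alg:known} with lines~\ref{line:play} and~\ref{line:sim} replaced by the following step. For each $c\in\gA$, play $(c,g_c)$ for
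\[
n_c=\big\lceil A\epsilon^{-2}(\epsilon+c_{\max}-c)^{-\alpha}\big\rceil
\]
rounds, and let $\mathcal D_c$ consist of these observations.
\end{algorithm}

\begin{theorem}[Regret bound of Algorithm~\ref{alg:unknown}]\label{thm:unknown-upper}
Let Assumptions~\ref{ass:model}--\ref{ass:scale} hold, and let $K$ be the largest power of two not exceeding $T^{1/(2+\max\{1,\alpha\})}$. Then
\[
\Reg_T=\widetilde O\big(T^{\max\{2/3,\ 1-2/p\}}\big).
\]
\end{theorem}
\begin{proof}[Proof sketch]
By induction, every active payment satisfies $\lambda(c_{\max}-c)\le C\epsilon+C_0\sigma(c)^2$. Hence $n_c$ meets the requirement of Corollary~\ref{cor:size}. Summing over the grid, the phases cost $\widetilde O(K^{1+\max\{1,\alpha\}})$. See Appendix~\ref{app:unknown}.
\end{proof}

\begin{theorem}[Minimax lower bound in unknown-profile setting]\label{thm:unknown-lower}
With constants as in Theorem~\ref{thm:known-lower}, every learner that does not know the profile has $\Reg_T=\Omega(T^{\max\{2/3,\,1-2/(d+1)\}})$ on some instance satisfying Assumptions~\ref{ass:model}--\ref{ass:scale}. It has $\Reg_T=\Omega(T^{\max\{2/3,\,1-2/d\}})$ on some such instance with Gaussian noise.
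\end{theorem}

\begin{remark}[Only accurate measurements raise the exponent]
If $\sigma(c)$ is bounded below by a positive constant, Corollary~\ref{cor:size} holds with $\alpha=0$ for large $T$. The two algorithms, run with $\alpha=0$, then attain $\widetilde O(\sqrt T)$ and $\widetilde O(T^{2/3})$ in every fixed dimension.
\end{remark}

\section{Conclusion}

We have determined the minimax regret exponents of paid binary prediction against the Bayes benchmark. In low dimension they coincide with those for linear predictors. In higher dimension the cost of learning the predictor dominates, and it depends on a property of the noise that no finite number of moments reveals.

The results are statistical. The procedure $\Fit$ compares $\exp(\mathrm{polylog}\,T)$ candidates, and the powers of $\log T$ grow with $d$. Whether a polynomial-time learner attains the same rates is open. So are the rates for noise of finite smoothness, such as purely uniform noise, and for noise with very different scales in different directions.

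\appendix
\section{Related Work}

\paragraph{Paid features.}
The closest works are \citet{kim2026beyond} and \citet{merlis2026online}. From the former we take the protocol, Assumption~\ref{ass:degr}, and the use of simulated observations within successive elimination \citep{evendar2006}. Our $\sqrt T$ and $T^{2/3}$ lower bounds adapt the two-region and flat-baseline constructions of these papers; the second goes back to \citet{kleinberg2004}. They have to be redone here because both the learner and the benchmark are stronger. Compared with \citet{kim2026beyond}, we allow more response functions, require Assumption~\ref{ass:scale}, and treat $d$ as fixed.

\paragraph{Errors-in-variables models.}
Deconvolution methods usually target the regression function or the classifier for the clean feature \citep{fan1993,loustau2012}. Zeros of the characteristic function are a familiar obstacle in deconvolution \citep{hall2007}. For prediction from noisy features, \citet{carroll2009} study training and test errors with different laws, and \citet{jiang2024} construct prediction intervals. Theorem~\ref{thm:fit} differs in being uniform over noise levels, unknown noise laws and feature distributions without any smoothness.

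\paragraph{Empirical Bayes and score estimation.}
Identity \eqref{eq:key} is a relative of Tweedie's formula \citep{robbins1956} and of its Fourier form for general additive noise \citep{raphan2011}. For known Gaussian noise, the score of $W$ can be estimated with squared error $\widetilde O(n^{-1}\sigma^{-d-2})$ \citep{wibisono2024,zhang2024}; see also \citet{dou2024}. With Tweedie's formula, this already suggests the Gaussian rate $n^{-2/d}$ at a fixed payment. We know of no earlier counterpart of the rate $n^{-2/(d+1)}$ for general noise. Lemma~\ref{lem:line} is an elementary analogue of classical bounds on logarithmic derivatives of polynomials \citep{macintyre1940}.

\section{Proofs of Propositions~\ref{prop:linear} and~\ref{prop:range}}\label{app:basic}

\begin{proof}[Proof of Proposition~\ref{prop:linear}]
Apply \eqref{eq:decomp} and \eqref{eq:kl} to the predictor $\mu(\mathrm{sign}\,w)$. This gives $H(c)-H_X\le e^{-1/(2(1-c))}=o(1-c)$ as $c\uparrow1$, so $L^\star<L^\star(1)$. For $c<1$, the observation has full support, and $\eta_c$ is continuous and nonconstant with values in $[\mu(-1),\mu(1)]$. A function $\mu(\nu w)$ is constant or has range $(0,1)$, so its loss exceeds $L^\star(c)$. Thus the continuous function $(c,\nu)\mapsto L(c,\mu(\nu\,\cdot))-L^\star$ is positive on the compact set $[0,1]\times[-S,S]$, and it has a positive minimum.
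\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:range}]
For $c_1\le c_2$, conditioning on the increment gives
\[
H(c_1)=\E\,\ell\big(Y,\eta_{c_1}(\hX(c_2)+\xi_{c_1,c_2})\big)\ge H(c_2).
\]
The first two inequalities of the proposition follow from \eqref{eq:decomp} with $g=\eta_c$ and $g=f$. By \eqref{eq:kl} and Assumption~\ref{ass:model},
\[
\E\,\kl\big(f(X),f(\hX(c))\big)\le\tfrac18S^2\sigma(c)^2\,\E\big[(1+\|X\|+\|Z_c\|)^2\|Z_c\|^2\big]\le C_0\sigma(c)^2.\qedhere
\]
\end{proof}

\section{Proof of Theorem~\ref{thm:fit}}\label{app:fit}

Let $\Lambda=\lceil(\log T)^{2\kappa}\rceil$. We call a quantity \emph{negligible} if it is $O(T^{-a})$ for every $a$, uniformly over instances. Examples are $e^{-\Lambda}$ and the probabilities that $\|X\|$, $\|Z\|$ or $\|W\|$ exceeds $\Lambda$. All inequalities are asserted for sufficiently large $T$.

For $b\in[0,1]$, put $\bar b=(1-2/T)b+1/T$ and $\Gamma(b)=\logit\bar b$. Direct computation gives
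\begin{equation}\label{eq:gamma}
|\Gamma|\le\log T,\qquad 2\le\Gamma'(b)\le\min\{T,\logit'(b)\},\qquad\kl(a,\bar b)\le\kl(a,b)+4/T.
\end{equation}
The function $z\mapsto\kl(a,\mu(z))$ is convex with derivative $\mu(z)-a$. Hence
\begin{equation}\label{eq:slow}
\kl(a,\bar b)\le\kl(a,\bar a)+(\bar b-a)\big(\Gamma(b)-\Gamma(a)\big)\le|b-a|\,|\Gamma(b)-\Gamma(a)|+\frac{6\log T}T .
\end{equation}

\subsection{The procedure}

Let $\gW=\{\omega\in\frac{\pi}{2\Lambda}\mathbb Z^d:\|\omega\|_\infty\le\Lambda^2\}$, so that $|\gW|\le(2\Lambda^3)^d$. A \emph{guess} is a triple $(s,F,P)$ in which
\begin{itemize}
\item $s\in[1/(2T),1]$ is a power of two;
\item $F(x)=\sum_{\omega\in\gW}a_\omega e^{i\omega^\top x}$ takes values in $[0,1]$, with $|a_\omega|\le2$;
\item $P$ is a nonzero polynomial on $\R^d$ of degree at most $\Lambda^7$, with complex coefficients of modulus at most $\Lambda$.
\end{itemize}
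All coefficients of $F$ and $P$ must lie in $e^{-\Lambda^8}(\mathbb Z+i\mathbb Z)$. There are at most $\exp(\Lambda^C)$ guesses. For a guess, define $\Omega=\Lambda^3/s$, $\beta=\Lambda^3s$ and, for almost every $u$,
\[
\rho_\omega(u)=\frac{P(u)}{P(u+\omega)}-1,\qquad\rho(u)=\max_{\omega\in\gW}|\rho_\omega(u)|.
\]
Note that $\|\omega\|\le\sqrt d\Lambda^2\le\Omega/2$ for all $\omega\in\gW$.

If $n<2\Lambda$, return $\widehat g=1/2$ and $\widehat H=0$; the theorem is then trivial. Otherwise form $\Lambda$ disjoint blocks of $m=\lfloor n/(2\Lambda)\rfloor$ observations, and keep the remaining observations, at least $n/2$ of them, for validation. For each guess and each block $(W_j,Y_j)_{j\le m}$, set
\[
\widehat Q(u)=\frac1m\sum_je^{iu^\top W_j},\qquad
\widehat U(u)=\begin{cases}\displaystyle\sum_{\omega\in\gW}a_\omega\rho_\omega(u)\widehat Q(u+\omega)&\text{if }\rho(u)\le1,\\[12pt]
\displaystyle\frac1m\sum_j\big(Y_j-F(W_j)\big)e^{iu^\top W_j}&\text{otherwise.}\end{cases}
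\]
Let $\widehat q$ and $\widehat r$ be the real parts of the inverse Fourier transforms of $\widehat Q$ and $\widehat U$, each restricted to $\|u\|\le\Omega$. Define the interval
\[
I(w)=\{b\in[0,1]:|\Gamma(b)-\Gamma(F(w))|\le\beta\},
\]
which has length at most $\beta$ by \eqref{eq:gamma}. Let $b(w)$ be the point of $I(w)$ nearest to $F(w)+\widehat r(w)/\widehat q(w)$, with $b(w)=F(w)$ if $\widehat q(w)=0$.

The \emph{candidates} are the functions $\bar b$ and $\bar F$, over all guesses and blocks. The procedure $\Fit$ returns a candidate $\widehat g$ with the least average validation loss, and returns that average as $\widehat H$.

\subsection{Analysis}

Lemmas~\ref{lem:line}--\ref{lem:poly} are proved in Section~\ref{app:lemmas}. Fix $F$ as in Lemma~\ref{lem:trig}, so that $|F-f|\le e^{-\Lambda}$ on $[-\Lambda,\Lambda]^d$.

\paragraph{Step 1: ignoring the noise.}
The function $\kl(a,\cdot)$ is $T$-Lipschitz on $[1/T,1-1/T]$. By \eqref{eq:decomp}, \eqref{eq:gamma} and the bounds in Proposition~\ref{prop:range}, which do not use Assumption~\ref{ass:degr},
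\begin{equation}\label{eq:plain}
\gE(\bar F)\le\E\,\kl\big(f(X),\bar f(W)\big)+T\,\E|F(W)-f(W)|\le C_0\sigma^2+5/T .
\end{equation}
This suffices when $\sigma<1/T$. In Steps 2--4 we assume $\sigma\ge1/T$. We consider one block and the guess $(s,F,P)$ with $\sigma/2<s\le\sigma$ and $P$ as in Lemma~\ref{lem:poly}. Thus $|P-\chi|\le e^{-\Lambda^7}$ on $\|u\|\le2\Omega$.

\paragraph{Step 2: the error at one frequency.}
Let $\psi$ be the characteristic function of $X$. Since $Q=\psi\chi$ is integrable, $W$ has a bounded density $q$. The residual $r=(\eta-F)q$ has Fourier transform $U(u)=\E[(Y-F(W))e^{iu^\top W}]$. By independence of the noise,
\[
U(u)=\E\big[(f(X)-F(X))e^{iu^\top W}\big]+\sum_{\omega\in\gW}a_\omega\psi(u+\omega)\big(\chi(u)-\chi(u+\omega)\big).
\]
The first term is negligible. Let $\|u\|\le\Omega$ and suppose that $\rho(u)\le1$. Then
\[
\chi(u)-\chi(u+\omega)-\rho_\omega(u)\chi(u+\omega)=(\chi-P)(u)-(1+\rho_\omega(u))(\chi-P)(u+\omega)
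\]
has modulus at most $3e^{-\Lambda^7}$. So $\widehat U(u)$ has negligible bias, and its standard deviation is at most $2|\gW|\rho(u)/\sqrt m$. If instead $\rho(u)>1$, then $\widehat U(u)$ is unbiased with variance at most $1/m$. In both cases,
\begin{equation}\label{eq:pointwise}
\E|\widehat U(u)-U(u)|^2\le\frac{4|\gW|^2}m\min\{1,\rho(u)^2\}+\text{negligible}.
\end{equation}

\paragraph{Step 3: integration over frequencies.}
We claim that
\begin{equation}\label{eq:dimension}
\int_{\|u\|\le\Omega}\min\{1,\rho(u)^2\}\,du\le\Lambda^C\sigma^{2-p}.
\end{equation}
For $p=d+1$, bound the maximum over $\omega$ by the sum and apply Lemma~\ref{lem:line}, using $\Omega\le2\Lambda^3/\sigma$.

For Gaussian noise, the covariance satisfies $\Sigma\preceq\kappa^2\sigma^2I$. On $\|u\|\le2\Omega$ we then have $\chi\ge e^{-8\kappa^2\Lambda^6}$, and therefore $|P/\chi-1|\le e^{-\Lambda}\le\sigma/3$. Moreover, for $\|u\|\le\Omega$,
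\[
\Big|\log\frac{\chi(u)}{\chi(u+\omega)}\Big|=\big|\omega^\top\Sigma(u+\omega/2)\big|\le C\Lambda^5\sigma .
\]
It follows that $\min\{1,\rho(u)\}\le C\Lambda^5\sigma$, which gives \eqref{eq:dimension} with $p=d$.

Next consider the discarded frequencies. We have $|Q|\le|\chi|$. Also,
$U(u)=\chi(u)\E[f(X)e^{iu^\top X}]-\sum_\omega a_\omega Q(u+\omega)$, so $|U(u)|\le|\chi(u)|+2\sum_\omega|\chi(u+\omega)|$. Assumption~\ref{ass:scale} gives
\[
\int_{\|u\|>\Omega}\big(|Q|^2+|U|^2\big)\le\Lambda^C\int_{\|u\|>\Omega/2}|\chi|^2\le\Lambda^C\kappa^2T^d\int_{\|v\|>\Lambda}e^{-2\|v\|^{1/\kappa}}dv .
\]
This is negligible because $\Lambda^{1/\kappa}\ge\log^2T$. Since $\Omega^d$ is polynomial in $T$, Plancherel's theorem, \eqref{eq:pointwise} and \eqref{eq:dimension} yield
\begin{equation}\label{eq:l2}
\E\|\widehat r-r\|_{L^2}^2\le\frac{\Lambda^C\sigma^{2-p}}n+T^{-2},\qquad
\E\|\widehat q-q\|_{L^2}^2\le\frac{\Lambda^C\sigma^{-d}}n+T^{-2}.
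\end{equation}

\paragraph{Step 4: from the residual to the excess loss.}
Let $\mathcal G$ be the set of $w$ with $\|w\|\le\Lambda$ and $\Prob(\|Z\|>\Lambda\mid W=w)\le T^{-3}$. By Markov's inequality, $\Prob(W\notin\mathcal G)$ is negligible.

Fix $w\in\mathcal G$. Then $\eta(w)=\E[f(X)\mid W=w]$ is within $T^{-3}$ of an average of $f$ over the ball of radius $\sigma\Lambda$ about $w$. By continuity, this average equals $f(x)$ for some $x$ in that ball. Assumption~\ref{ass:model} and \eqref{eq:gamma} now give
\[
|\Gamma(\eta(w))-\Gamma(F(w))|\le T^{-2}+S(1+2\Lambda)\sigma\Lambda+Te^{-\Lambda}\le\beta .
\]
Thus $\eta(w)\in I(w)$. The point $b(w)$ minimizes $b'\mapsto|\widehat q(w)(b'-F(w))-\widehat r(w)|$ over $I(w)$. Consequently, at $w$,
\[
|\widehat q|\,|b-\eta|\le2|\widehat q\,(\eta-F)-\widehat r|\le2|\widehat r-r|+2\beta|\widehat q-q| ,
\]
and so $q|b-\eta|\le2|\widehat r-r|+3\beta|\widehat q-q|$. We also have $|\Gamma(b)-\Gamma(\eta)|\le2\beta$ on $\mathcal G$, and $\kl(\eta,\bar b)\le\log T$ everywhere. By \eqref{eq:slow} and the Cauchy--Schwarz inequality,
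\[
\gE(\bar b)\le\frac{7\log T}T+2\beta(2\Lambda)^{d/2}\big(2\|\widehat r-r\|_{L^2}+3\beta\|\widehat q-q\|_{L^2}\big).
\]
Using \eqref{eq:l2}, $\beta\le\Lambda^3\sigma$ and $p\ge d$, we obtain
\begin{equation}\label{eq:mean}
\E\,\gE(\bar b)\le\Lambda^C\big(T^{-1}+\sigma^{2-p/2}n^{-1/2}\big).
\end{equation}

\paragraph{Step 5: selection.}
Suppose $\sigma\ge1/T$. The blocks are independent, so by Markov's inequality some block achieves twice the bound \eqref{eq:mean}, except with probability $2^{-\Lambda}\le T^{-3}/2$. Combining this with \eqref{eq:plain}, for every $\sigma\in[0,1]$ some candidate has excess loss at most
\[
\gE_0=\Lambda^C\big(T^{-1}+\min\{\sigma^2,\sigma^{2-p/2}n^{-1/2}\}\big)
\]
with probability at least $1-T^{-3}/2$. Now condition on the blocks. There are at most $\exp(\Lambda^C)$ candidates, with losses in $[0,\log T]$. By Hoeffding's inequality, all validation averages are within $\delta=\Lambda^C/\sqrt n$ of their means, except with probability $T^{-3}/2$. On both events, $\gE(\widehat g)\le\gE_0+2\delta$ and $H-\delta\le\widehat H\le H+\gE_0+\delta$. This proves the theorem.\qed

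\subsection{Supporting Lemmas}\label{app:lemmas}

\begin{lemma}[Ratios of translates of a polynomial]\label{lem:line}
Let $P$ be a nonzero complex polynomial of degree at most $k$ on $\R^d$. For all $\omega\in\R^d$ and $\Omega>0$,
\[
\int_{\|u\|\le\Omega}\min\Big\{1,\Big|\frac{P(u)}{P(u+\omega)}-1\Big|^2\Big\}du\le16k^2\|\omega\|(2\Omega)^{d-1}.
\]
\end{lemma}
\begin{proof}
Assume $h=\|\omega\|>0$. On almost every line $u=u_\perp+t\omega/h$ with $u_\perp\perp\omega$, the function $P(u+\omega)$ is a nonzero polynomial in $t$. Let $z_j$ be its roots, of which there are at most $k$. The ratio equals $\prod_j(1-h/(t-z_j))$, which differs from one by at most $e^v-1$, where $v=\sum_jh/|t-z_j|$. Furthermore,
\[
\min\{1,e^v-1\}\le2\min\{1,v\}\le2\sum_j\min\{1,h/|t-\mathrm{Re}\,z_j|\}.
\]
Each term of the last sum has squared $L^2(\R)$ norm $4h$. The integral over the whole line is therefore at most $16k^2h$. Integrating over $\|u_\perp\|\le\Omega$ finishes the proof.
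\end{proof}

\begin{lemma}[Approximation of the response]\label{lem:trig}
Some $F$ allowed in a guess satisfies $|F-f|\le e^{-\Lambda}$ on $[-\Lambda,\Lambda]^d$.
\end{lemma}
\begin{proof}
We use a standard cutoff \citep[Chapter~1]{hormander1983}. Let $\zeta$ be the convolution of the indicator of $[-\Lambda-1,\Lambda+1]$ with $\Lambda$ copies of the uniform density on $[-1/\Lambda,1/\Lambda]$. Then $0\le\zeta\le1$, $\zeta=1$ on $[-\Lambda,\Lambda]$, and $\zeta$ is supported in $(-2\Lambda,2\Lambda)$. The derivative of each uniform factor is a measure of total variation $\Lambda$, so $|\zeta^{(j)}|\le\Lambda^j$ almost everywhere for $j\le\Lambda$.

Extend $f(x)\prod_l\zeta(x_l)$ to a function $f_0$ with period $4\Lambda$ in each coordinate. Put $\varepsilon=e^{-\Lambda}$ and $f_1=(1-\varepsilon)f_0+\varepsilon/2$. Then $f_1$ takes values in $[\varepsilon/2,1-\varepsilon/2]$, and it is within $\varepsilon/2$ of $f$ on the cube. Leibniz's rule gives $|\partial_j^\Lambda f_1|\le((S+1)\Lambda)^\Lambda$. After integration by parts, the Fourier coefficient of $f_1$ at $\omega$ has modulus at most $\min\{1,((S+1)\Lambda/\|\omega\|_\infty)^\Lambda\}$. Summing over dyadic shells, the moduli of the coefficients outside $\gW$ total at most
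\[
\sum_{j\ge0}(2^{j+2}\Lambda^3)^d\Big(\frac{S+1}{2^j\Lambda}\Big)^\Lambda\le\varepsilon/4 .
\]
Discard these coefficients and round the others, preserving conjugate symmetry. The result is real and uniformly within $\varepsilon/2$ of $f_1$, as required.
\end{proof}

\begin{lemma}[Approximation of the noise]\label{lem:poly}
Let $\sigma\ge1/T$, $\sigma/2<s\le\sigma$ and $\Omega=\Lambda^3/s$. Some $P$ allowed in a guess satisfies $|P-\chi|\le e^{-\Lambda^7}$ on $\|u\|\le2\Omega$.
\end{lemma}
\begin{proof}
Let $k=\Lambda^7$. The Taylor coefficients of $\chi$ at zero are bounded by $\E e^{\|N\|_1}\le C$. On the given ball, $\sigma\|u\|\le4\Lambda^3$. By the sub-Gaussian moment bound, the Taylor polynomial of degree $k$ has error at most
\[
\frac{\E|u^\top N|^{k+1}}{(k+1)!}\le\Big(\frac{C\Lambda^3}{\sqrt k}\Big)^{k+1}\le\tfrac12e^{-k}.
\]
Since $2\Omega\le T^2\le e^{2\sqrt\Lambda}$, rounding the coefficients adds at most $(k+1)^de^{-\Lambda^8}(2\Omega)^k\le\frac12e^{-k}$. The result is nonzero because $\chi(0)=1$.
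\end{proof}

\section{Proof of Theorem~\ref{thm:known-upper}}\label{app:known}

The first part of the argument applies to both algorithms. Condition on the history at the start of a phase that is completed within the horizon. Each $\mathcal D_c$ is then an i.i.d.\ sample of $(\hX(c),Y)$ of a fixed size at most $T$; for Algorithm~\ref{alg:known} this uses Assumption~\ref{ass:degr}. There are at most $(K+1)(1+\log_2K)\le T$ calls to $\Fit$. Hence all of them obey Theorem~\ref{thm:fit}, except with probability $T^{-2}$. The regret of a round is at most $\log T+\lambda$, so the exceptional event contributes $O(1)$. We work on its complement.

Let $L_K$ be the least value of $L^\star(c)$ on the grid, attained at $c^\star$. Since $H$ is nonincreasing, rounding a payment up shows that $L_K\le L^\star+\lambda/K$. Call phase $\epsilon$ \emph{accurate} if, for every active $c$, its output satisfies
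\[
|\widehat L_c-L^\star(c)|\le\epsilon\qquad\text{and}\qquad L(c,g_c)\le L^\star(c)+\epsilon .
\]
If $c^\star$ enters an accurate phase, it survives, because $\widehat L_{c^\star}\le L_K+\epsilon\le\min_c\widehat L_c+2\epsilon$. Every survivor $c$ has $\widehat L_c\le\widehat L_{c^\star}+2\epsilon$, and therefore
\begin{equation}\label{eq:survive}
L^\star(c)\le L_K+4\epsilon,\qquad L(c,g_c)\le L_K+5\epsilon .
\end{equation}
Suppose all completed phases are accurate. Relative to $L_K$, a round costs at most $\log2+\lambda$ in the first phase, $10\epsilon$ in a later phase $\epsilon$, and $5/K$ after the last phase. If $n(\epsilon)$ bounds the length of phase $\epsilon$, we conclude that
\begin{equation}\label{eq:master}
\Reg_T\le C\Big(\frac TK+\sum_{\epsilon}\epsilon\,n(\epsilon)\Big).
\end{equation}

In Algorithm~\ref{alg:known}, $n(\epsilon)=\lceil A\epsilon^{-2-\alpha}\rceil$. Every completed phase is accurate by Corollary~\ref{cor:size}, and the sum in \eqref{eq:master} is $O(AK^{1+\alpha})$. With $K\asymp T^{1/(2+\alpha)}$ and $2+\alpha=\max\{2,p/2\}$, the theorem follows.\qed

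\section{Proof of Theorem~\ref{thm:unknown-upper}}\label{app:unknown}

On the same event, we show by induction that every completed phase is accurate. Consider a phase $\epsilon<1$ whose predecessors are accurate. Applying \eqref{eq:survive} to the previous phase gives $L^\star(c_{\max})\le L_K+8\epsilon\le L^\star(c)+8\epsilon$ for every active $c$. By Proposition~\ref{prop:range},
\[
\lambda(c_{\max}-c)=L^\star(c_{\max})-L^\star(c)+H(c)-H(c_{\max})\le8\epsilon+C_0\sigma(c)^2 .
\]
Hence $\epsilon+c_{\max}-c\le C\max\{\epsilon,\sigma(c)^2\}$. This inequality also holds trivially when $\epsilon=1$. The extra factor $\log T$ in $A$ absorbs $C^\alpha$, so $n_c$ satisfies the condition of Corollary~\ref{cor:size}. The phase is therefore accurate.

The differences $c_{\max}-c$ are distinct multiples of $1/K$, and $\epsilon\ge1/K$. Thus
\[
\sum_{c\in\gA}n_c\le K+1+A\epsilon^{-2}\sum_{j=1}^{K+1}(K/j)^\alpha\le CA\epsilon^{-2}K^{\max\{1,\alpha\}}\log T .
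\]
Now \eqref{eq:master} gives $\Reg_T=\widetilde O(T/K+K^{1+\max\{1,\alpha\}})$. Since $2+\max\{1,\alpha\}=\max\{3,p/2\}$, the choice of $K$ proves the theorem.\qed

\section{Proof of lower bounds}\label{app:lower}

In this section $f(x)=\mu(x_1)$, and $G$ denotes a standard Gaussian vector. Every feature law below satisfies $\E e^{\|X\|^2/4}\le C_d$ for a constant depending only on $d$. Hence Assumption~\ref{ass:model} holds with $S=1$ and with $B,R$ depending only on $d$. Every profile is either constant or isotropic Gaussian with nonincreasing variance, so Assumption~\ref{ass:degr} holds. We take $\lambda_0$ to be the least of the upper bounds imposed on $\lambda$ below. We begin with the constructions specific to the Bayes benchmark.

\subsection{Random supports: Theorem~\ref{thm:known-lower}(b) and Proposition~\ref{prop:impossible}}\label{app:support}

Let $V$ be uniform on $[0,1]^d$. Draw $M=2T$ independent copies $V^1,\dots,V^M$, and let $D_X$ be uniform on them. It suffices to bound the regret averaged over this draw. Write $X_t=V^{J_t}$ with i.i.d.\ uniform indices $J_t$.

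Condition on the learner's randomness and on all earlier observations, indices and clean features. With probability at least $1/2$ the index $J_t$ is new, and in that case $X_t$ is distributed as $V$. By \eqref{eq:decomp} and \eqref{eq:kl},
\begin{equation}\label{eq:fresh}
\E\big[L(c_t,g_t)-H_X\big]\ge\E\big[v(c_t)+\lambda c_t\big],\qquad v(c):=\E\Var\big(\mu(V_1)\mid V+N(c)\big).
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:impossible}]
In both examples, $V_1$ is not determined by $V+N$, so $v(c)$ is a positive constant. The noise is supported on a Lebesgue-null set $E$. For $j\ne J_t$, the point $V^j$ has a density and is independent of $\hX_t$, so $\hX_t-V^j\notin E$ almost surely. A predictor that knows $D_X$ thus recovers $X_t$ exactly, and $L^\star=H_X$. Summing \eqref{eq:fresh} over $t$ proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:known-lower}(b)]
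Let $c<1$ and $W_1=V_1+\sqrt{1-c}\,G_1$. The other coordinates of the observation are independent of $(V_1,W_1)$. Writing $\mathsf h$ for differential entropy and using $\Var W_1\le2$,
\[
\mathsf h(V_1\mid W_1)=\mathsf h(V_1)+\mathsf h(W_1\mid V_1)-\mathsf h(W_1)\ge\tfrac12\log\tfrac{1-c}2 .
\]
The Gaussian maximum-entropy inequality gives $\E\Var(V_1\mid W_1)\ge(1-c)/(4\pi e)$. Since $\mu'\ge\mu'(1)$ on $[0,1]$, we get $v(c)\ge\delta_1(1-c)$ with $\delta_1=\mu'(1)^2/(4\pi e)$. For $\lambda\le\delta_1$, the right side of \eqref{eq:fresh} is therefore at least $\lambda$.

Now consider paying $1-\sigma^2$ and predicting $f(\widetilde X)$, where $\widetilde X$ is the support point nearest to $X+\sigma G$. We always have $\|\widetilde X-X\|\le2\sigma\|G\|$. Given $X$ and $G$, the probability that $\widetilde X\ne X$ is at most $M(2\sigma\|G\|)^d$. By \eqref{eq:decomp} and \eqref{eq:kl},
\[
\E[L^\star-H_X]\le\lambda(1-\sigma^2)+\tfrac12\sigma^2M(2\sigma)^d\,\E\|G\|^{d+2}.
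\]
Choose $\sigma$ so that $M(2\sigma)^d\,\E\|G\|^{d+2}=\lambda$. The average regret is then at least $T\lambda\sigma^2/2=\Omega(T^{1-2/d})$.
\end{proof}

\subsection{A simple zero: Theorem~\ref{thm:known-lower}(c)}

\paragraph{Proof sketch.}
We place the feature on about $\sigma^{1-d}$ parallel lines and modulate its density on each line, with an unknown sign, at a frequency that the noise removes. The sign moves the Bayes predictor by order $\sigma$, but detecting it takes order $\sigma^{-2}$ samples from that line. So $\sigma^{-d-1}$ rounds are needed to avoid an excess loss of order $\sigma^2$.

\paragraph{One line.}
Write $Z=(Z_1,Z')$. Let $\chi_1$ be the characteristic function of $Z_1$, with $\chi_1(u_0)=0$ and $\chi_1'(u_0)\ne0$. Such a $Z$ exists by Remark~\ref{rem:moments}. For $e\in\{\pm1\}$, give $X_1$ the density
\begin{equation}\label{eq:modulated}
\phi(x)\big(1+\tfrac e2\sin(u_0x/\sigma)\big).
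\end{equation}
Let $\Pi_e$ be the law of $(W_1,Y)$, where $W_1=X_1+\sigma Z_1$. Let $q_e$ be the density of $W_1$, and let $\eta_e$ be the Bayes predictor given $W_1$. Put $\phi_1=\phi\mu$ and $\phi_0=\phi(1-\mu)$. The density of $\Pi_e$ at $(w,y)$ is $m_y(w)+\frac e2k_y(w)$, where
\[
m_y(w)=\E\,\phi_y(w-\sigma Z_1),\qquad k_y(w)=\E\big[\phi_y(w-\sigma Z_1)\sin\big(u_0(w/\sigma-Z_1)\big)\big].
\]
We claim that there are constants $C_3,\delta_2>0$ such that, for small $\sigma$,
\begin{equation}\label{eq:line}
D_{\rm KL}(\Pi_e\|\Pi_{-e})\le C_3\sigma^2,\qquad\int(\eta_+-\eta_-)^2\min\{q_+,q_-\}\ge\delta_2\sigma^2 .
\end{equation}

The sine factor in $k_y$ has mean zero, because $\chi_1(u_0)=0$. We may therefore subtract $\phi_y(w-\sigma\widetilde Z_1)$ from the first factor, where $\widetilde Z_1$ is an independent copy of $Z_1$. The Cauchy--Schwarz inequality then gives
\[
k_y(w)^2\le4m_y(w)\,\E\Big(\sqrt{\phi_y(w-\sigma Z_1)}-\sqrt{\phi_y(w-\sigma\widetilde Z_1)}\Big)^2 .
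\]
Hence $\int k_y^2/m_y\le8\sigma^2\,\E Z_1^2\,\|(\sqrt{\phi_y})'\|_{L^2}^2$, and the last norm is finite. Since $|k_y|\le m_y$, the chi-squared divergence of $\Pi_e$ from $\Pi_{-e}$ is at most $2\sum_y\int k_y^2/m_y$. This proves the first claim.

For the second, Taylor's theorem and $\E Z_1=0$ give, uniformly in $w$,
\[
m_y(w)=\phi_y(w)+O(\sigma^2),\qquad k_y(w)=-\sigma\phi_y'(w)\Theta(w/\sigma)+O(\sigma^2).
\]
Here $\Theta(t)=\E[Z_1\sin(u_0(t-Z_1))]$ is a sinusoid of amplitude $|\chi_1'(u_0)|>0$. On $[0,1]$ both $\phi_y$ are bounded below, and $\log(\phi_1(w)/\phi_0(w))=w$. Therefore
\[
\logit\eta_e(w)=w-\tfrac e2\sigma\Theta(w/\sigma)+O(\sigma^2),\qquad w\in[0,1].
\]
Since $\int_0^1\Theta(w/\sigma)^2dw\to|\chi_1'(u_0)|^2/2$ as $\sigma\to0$, the second claim follows.

\paragraph{Many lines.}
Choose a constant $\tau$ with $C_3\Prob(\|Z'\|\ge\tau/2)\le\delta_2/8$. The grid $\mathcal Z=(\tau\sigma\mathbb Z)^{d-1}\cap[0,1]^{d-1}$ has $M\ge(\tau\sigma)^{1-d}$ points. For $\mathbf e\in\{\pm1\}^{\mathcal Z}$, let $X=(X_1,X')$, where $X'$ is uniform on $\mathcal Z$ and, given $X'=z$, the coordinate $X_1$ has density \eqref{eq:modulated} with sign $e_z$. Set $N(c)=\sigma Z$ for all $c$, and define $\sigma$ by
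\[
TC_3\sigma^2(\tau\sigma)^{d-1}=1/2 .
\]
Let $H_{\mathbf e}=\E\,\ell(Y,\eta_{e_{X'}}(W_1))$, the Bayes loss when the line is revealed.

The benchmark can pay zero, round $X'+\sigma Z'$ to the nearest grid point $\widehat z$, and predict $\eta_{e_{\widehat z}}(W_1)$. The rounding is correct when $\|Z'\|<\tau/2$. Given $(X',Z')$, the pair $(W_1,Y)$ has law $\Pi_{e_{X'}}$, so a rounding error costs at most $C_3\sigma^2$ by \eqref{eq:line}. Thus
\begin{equation}\label{eq:oracle}
L^\star\le H_{\mathbf e}+\delta_2\sigma^2/8 .
\end{equation}

For the learner we use Assouad's method \citep{tsybakov2009}. By \eqref{eq:kl}, every pair $(c,g)$ satisfies
\[
L(c,g)-H_{\mathbf e}\ge\frac1M\sum_{z\in\mathcal Z}\mathcal R_z(e_z,g),\qquad
\mathcal R_z(e,g)=2\,\E_{Z'}\!\int\big(\eta_e(w)-g(w,z+\sigma Z')\big)^2q_e(w)\,dw .
\]
By \eqref{eq:line}, $\mathcal R_z(+1,g)+\mathcal R_z(-1,g)\ge\delta_2\sigma^2$ for every $g$.

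Let $\mathbf e$ and $\mathbf e'$ differ only at $z$. Even if $X'$ is revealed, the relative entropy between the two transcript laws is at most $TC_3\sigma^2/M\le1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$. Hence
\[
\E_{\mathbf e}\mathcal R_z(e_z,g_t)+\E_{\mathbf e'}\mathcal R_z(e'_z,g_t)\ge\delta_2\sigma^2/2 .
\]
Averaging over $z$ and over uniform signs gives $\E[L(c_t,g_t)-H_{\mathbf e}]\ge\delta_2\sigma^2/4$. With \eqref{eq:oracle}, each round has average regret at least $\delta_2\sigma^2/8$. The total is $\Omega(T^{1-2/(d+1)})$.\qed

\subsection{Choosing the payment: Theorems~\ref{thm:known-lower}(a) and~\ref{thm:unknown-lower}}

Let $h(v)$ be the Bayes loss when $X\sim\gN(0,I)$ and the noise is $\gN(0,vI)$.

\begin{lemma}[Growth of the Gaussian Bayes loss]\label{lem:growth}
The function $h$ is continuous. There is a universal $\delta_0>0$ such that $h(v')-h(v)\ge\delta_0(v'-v)$ for $0\le v<v'\le1$.
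\end{lemma}
\begin{proof}
Let $\mathsf B$ be a standard Brownian motion and $t=1/(1+v)$. The statistic $\E[X_1\mid\hX]$ is sufficient for $X_1$, and $(\E[X_1\mid\hX],X_1)$ has the law of $(\mathsf B_t,\mathsf B_1)$. So $h(v)$ is the expected binary entropy of the martingale $M_t=\E[\mu(\mathsf B_1)\mid\mathsf B_t]$, and it is continuous. For $t'=1/(1+v')$, \eqref{eq:kl}, the Cauchy--Schwarz inequality and Stein's identity give
\[
h(v')-h(v)=\E\,\kl(M_t,M_{t'})\ge\frac{2\big(\E[(M_t-M_{t'})(\mathsf B_t-\mathsf B_{t'})]\big)^2}{t-t'}=2(t-t')\big(\E\mu'(\mathsf B_1)\big)^2 .
\]
Finally, $t-t'\ge(v'-v)/4$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:known-lower}(a)]
Let $N(c)\sim\gN(0,I)$ for $c<1$, and let $N(1)=0$. Let $X$ be standard Gaussian with probability $a$, and zero otherwise. Denote by $\Delta(a)$ the value of $H(0)-H(1)$ in this instance.

The loss $H(1)=(1-a)\log2+ah(0)$ is affine in $a$. The loss $H(0)\le\log2$ is an infimum of affine functions of $a$. So $\Delta$ is concave, with $\Delta(0)=0$ and $\Delta_1:=\Delta(1)\ge\delta_0$, and it satisfies $a\Delta_1\le\Delta(a)\le a$. By concavity, every chord of $\Delta$ over $[0,\Delta_1/2]$ has slope at least $\Delta_1-\Delta(\Delta_1/2)\ge\Delta_1/2$.

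For $\lambda\le\Delta_1^2/4$, choose $a_0\in(0,\Delta_1/4]$ with $\Delta(a_0)=\lambda$. Let $a_\pm=a_0\pm\varepsilon$, where $\varepsilon\asymp T^{-1/2}$ is small enough that $T\,\kl(a_+,a_-)\le1/2$. Under $a_+$, each payment $c<1$ has regret at least $\varepsilon\Delta_1/2$. Under $a_-$, so does the payment $c=1$. By data processing and Pinsker's inequality, the transcript laws are within $1/2$ in total variation. The expected numbers of wrong payments in the two instances therefore sum to at least $T/2$, and one instance has regret at least $T\varepsilon\Delta_1/8$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:unknown-lower}]
In view of Theorem~\ref{thm:known-lower}, it remains to prove $\Omega(T^{2/3})$ for Gaussian noise. Let $X\sim\gN(0,I)$ and $\lambda\le\delta_0/2$. By Lemma~\ref{lem:growth}, the variance profile $v_0(c)=h^{-1}(h(1)-\lambda c)$ is decreasing and $\frac12$-Lipschitz, with values in $[1/2,1]$. Under it, $L^\star(c)=h(1)$ for every $c$.

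Let $K=\lceil(2dT)^{1/3}\rceil$ and $I_k=[(k-1)/K,k/K)$ for $1\le k\le K$. Define $v_k=v_0(k/K)$ on $I_k$, and $v_k=v_0$ elsewhere. This profile is nonincreasing. Under it, the payment $(k-1)/K$ has loss $h(1)-\lambda/K$, so each round outside $I_k$ has regret at least $\lambda/K$.

For $v,v'\ge1/2$, Taylor's theorem gives $D_{\rm KL}(\gN(0,vI)\|\gN(0,v'I))\le d(v-v')^2$. Choose $k$ such that, under $v_0$, the expected number of payments in $I_k$ is at most $T/K$. By the chain rule and data processing, the relative entropy from the transcript under $v_0$ to that under $v_k$ is at most $dT/(4K^3)\le1/8$. Their total variation distance is thus at most $1/4$. Under $v_k$, the expected number of payments in $I_k$ is then at most $T/K+T/4\le T/2$. The regret is at least $\lambda T/(2K)=\Omega(T^{2/3})$.
\end{proof}

\end{document}
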